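# Least-Mean-Squares with Optimal Sampling: Distribution-Free Learning Curves and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study importance sampling for stochastic gradient methods on least-squares problems, with finitely many iterations, arbitrary step-sizes, momentum and averaging, and only finite second moments. (a) Two explicit sampling rules, one of which ignores the labels, give an exact formula for the risk in terms of the input covariance, the initial condition and the noise level. This risk never exceeds the one on Gaussian data, so upper bounds proved for Gaussian data hold for every distribution after resampling. (b) Mixing the two kinds of rule gives sub-Gaussian deviations. (c) For Poisson batches with a Gaussian prior and Gaussian noise, we find the exact minimax risk of rules that ignore the labels. In high dimension, adapting to the residuals is worth a factor between $3/2$ and $\pi/2$ in the number of samples. The constant $3/2$ comes from an invariance: gradient-norm sampling keeps the characteristic function of the error nonnegative.

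## 1 Introduction

Sharp analyses of stochastic gradient descent (SGD) on least-squares problems usually assume that the fourth moments of the data resemble those of a Gaussian vector. The error is then governed by the spectrum of the covariance matrix. Sparse features, unbalanced classes and heavy-tailed noise can violate this assumption, and the expected error can even be infinite.

Importance sampling changes fourth moments and leaves second moments intact. Défossez and Bach (2014) used this to optimize averaged constant-step-size SGD, also called least-mean-squares (LMS). They found one density for the variance term, in the limit of many iterations and small step-sizes, and another that allows the largest step-size, $2/\operatorname{Tr}H$. They left open how to sample at a general step-size and what resampling does to higher moments.

We ask what sampling can guarantee at a given horizon when the density may change between iterations. Our contributions are as follows.

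- Section 3.1 gives an exact, distribution-free formula for the risk under two explicit rules. Section 3.2 specializes it to constant step-sizes.
- Section 3.3 bounds all moments of the error, still assuming only second moments of the data.
- Section 4.1 bounds the gain of every sampling rule on Gaussian data, including rules that know the solution.
- Sections 4.2 and 4.3 treat a random target. For every input distribution, gradient-norm sampling matches the distribution-free curve with two thirds of the samples. In the high-dimensional worst case, no rule can lower this fraction below $2/\pi$.

### 1.1 Problem setup

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have law $p$, with finite second moments and $X\ne0$ almost surely. We assume that $H=\mathbb E[XX^T]$ is invertible, with eigenvalues $\lambda_i$, the largest being $L$. Let $w^*$ minimize $f(w)=\mathbb E(X^Tw-Y)^2$, and put $\varepsilon=X^Tw^*-Y$ and $\sigma^2=f(w^*)$. The model need not be well specified. With $\|u\|_A^2=u^TAu$, we have $f(w)=\sigma^2+\|w-w^*\|_H^2$.

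**Linear methods.** Given deterministic scalars $\Gamma_{t,s}$, consider
$$w_t=w_0-\sum_{s=1}^t\Gamma_{t,s}\,g_s,\qquad 1\le t\le n,$$
where $g_s$ estimates $H\eta_{s-1}$ and $\eta_t=w_t-w^*$. The output is $w_n$, and its *risk* is $\mathbb E\|\eta_n\|_H^2$. This covers step-size schedules, momentum and averaging. Averaged LMS has $\Gamma_{t,s}=\gamma$ for $t<n$ and $\Gamma_{n,s}=\gamma(n-s+1)/(n+1)$. The vector $\eta_0$ is deterministic except in Sections 4.2 and 4.3.

**Sampling rules.** At step $s$, write $r=x^Tw_{s-1}-y$ for the residual of an example. A *rule* chooses a function $\nu_s(x,y)\ge0$, positive wherever $rx\neq0$. It may depend on $p$ and on the past. We use it in one of two ways.

(a) *Single draws.* We require $\mathbb E_p\nu_s=1$, draw one example from $\nu_s\,p$, and set $g_s=rx/\nu_s$.

(b) *Poisson batches.* We draw a Poisson process of intensity $\nu_s\,p$, and $g_s$ is the sum of $rx/\nu_s$ over its points. The batches have *average size $b$* if $\mathbb E[\mathbb E_p\nu_s]\le b$ for all $s$, the outer expectation being over the past.

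A rule is *blind* if each $\nu_s$ is a deterministic function of $x$ alone. We count sampled gradients, and do not count the cost of computing $\nu_s$.

### 1.2 Related work

**Analysis of SGD.** The bounds of Bach and Moulines (2013) and Jain et al. (2018) require fourth-moment conditions. The sharp bounds of Zou et al. (2021) assume $\mathbb E[(X^TAX)XX^T]\preceq\alpha\operatorname{Tr}(AH)H$ for all $A\succeq0$; see Zhao et al. (2026) for recent refinements. Recursions such as (2.3) below appear as high-dimensional limits in Paquette et al. (2021), and under a model for fourth moments in Velikanov et al. (2023) and Yarotsky (2025). We show that sampling makes them valid without such conditions.

**Non-uniform sampling.** Needell et al. (2013) and Zhao and Zhang (2014) choose densities by optimizing upper bounds. Sampling by loss or gradient norm is common in practice (Schaul et al., 2016; Katharopoulos and Fleuret, 2018) and in linear solvers (Gower et al., 2019; Ma et al., 2026). The one-step variance identities we use are those of randomized matrix multiplication (Drineas et al., 2006).

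Leverage-score sampling gives distribution-free bounds for iterations preconditioned by $H^{-1}$ (Krieg, 2019; Gruhlke et al., 2024), and these are the closest precedents for Theorem 1. Related designs do so for least-squares solutions computed on the sample (Chen and Price, 2019; Dereziński et al., 2022). To our knowledge, the exact formula for general linear methods, the minimax results and Lemma 2 are new.

**Higher moments.** Constant-step-size SGD can have heavy tails even on Gaussian data (Gürbüzbalaban et al., 2021). The deviation bounds of Durmus et al. (2021) rely on boundedness or light-tail assumptions.

## 2 Propagators and learning curves

Let $\xi_s=g_s-H\eta_{s-1}$. Given the past, $\xi_s$ is centered, with covariance
$$\mathbb E_p[r^2XX^T/\nu_s]-H\eta_{s-1}\eta_{s-1}^TH\tag{2.1}$$
for single draws, where $0/0=0$. For Poisson batches the second term is absent. By induction,
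$$\eta_t=P_t\eta_0-\sum_{s=1}^tG_{t,s}\xi_s,\tag{2.2}$$
where the following matrices are polynomials in $H$:
$$P_t=I-\sum_{u=1}^t\Gamma_{t,u}HP_{u-1},\qquad G_{t,s}=\Gamma_{t,s}I-\sum_{u=s+1}^t\Gamma_{t,u}HG_{u-1,s}.$$
We assume that every $G_{n,s}$ is invertible. For averaged LMS, $G_{n,s}=\frac1{n+1}H^{-1}(I-(I-\gamma H)^{n-s+1})$, so this holds for $0<\gamma<2/L$.

**Lemma 1.** *If the risk is finite, every $\xi_s$ is square integrable. In that case, for any $B_0,\dots,B_n\succeq0$ and $A_s=\sum_{t\ge s}G_{t,s}B_tG_{t,s}$,*
$$\sum_{t=0}^n\mathbb E\|\eta_t\|_{B_t}^2=\sum_{t=0}^n\mathbb E\|P_t\eta_0\|_{B_t}^2+\sum_{s=1}^n\mathbb E\|\xi_s\|_{A_s}^2.$$

Given nonnegative numbers $k=(k_{t,s})$, called a kernel, define the *learning curve*
$$V_t=\mathbb E\|P_t\eta_0\|_H^2+\sum_{s=1}^tk_{t,s}(\sigma^2+V_{s-1}),\qquad V[k]=V_n.\tag{2.3}$$
Our kernels are built from
$$\kappa_{t,s}=\|HG_{t,s}\|_F^2,\qquad\kappa^{\rm op}_{t,s}=\|HG_{t,s}\|_{\rm op}^2.$$
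Dividing a kernel by $b$ corresponds to using $b$ times as many samples per step.

The *dual weights* of $k$ are $\beta_n=1$ and $\beta_{s-1}=\sum_{t\ge s}\beta_tk_{t,s}$. Summing (2.3) against them gives
$$V[k]=\sum_{t=0}^n\beta_t\,\mathbb E\|P_t\eta_0\|_H^2+\sigma^2\sum_{t=0}^{n-1}\beta_t.\tag{2.4}$$
Put $A_s[k]=\sum_{t\ge s}\beta_tHG_{t,s}^2\succ0$. Lemma 1 with $B_t=\beta_tH$ shows that any rule with finite risk satisfies
$$\mathbb E\|\eta_n\|_H^2=V[k]+\sum_{s=1}^n\Big(\mathbb E\|\xi_s\|_{A_s[k]}^2-\beta_{s-1}\,\mathbb Ef(w_{s-1})\Big).\tag{2.5}$$

## 3 Main results

This section uses single draws. Proofs of all numbered statements are in the Appendix.

### 3.1 An exact distribution-free risk

Start from $B_n=H$ and define, for $s=n,\dots,1$,
$$A_s=\sum_{t\ge s}G_{t,s}B_tG_{t,s},\qquad a_s=\operatorname{Tr}(A_sH),\qquad B_{s-1}=a_sH-HA_sH.$$
These depend only on $H$ and the method. Set
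$$U=\underbrace{\sum_{t=0}^n\|P_t\eta_0\|_{B_t}^2}_{\text{bias}}+\underbrace{\sigma^2\sum_{s=1}^na_s}_{\text{variance}}.$$

**Theorem 1 (Distribution-free risk).** *The following hold for every distribution and every linear method.*

*(a) The blind rule $\nu_s=x^TA_sx/a_s$ has risk exactly $U$.*

*(b) The loss-proportional rule $\nu_s=r^2/f(w_{s-1})$ satisfies $\mathbb E[\eta_t\eta_t^T]\preceq C_t$ for all $t$, where*
$$C_t=P_t\eta_0\eta_0^TP_t+\sum_{s=1}^tG_{t,s}\big[(\sigma^2+\operatorname{Tr}(HC_{s-1}))H-HC_{s-1}H\big]G_{t,s}.\tag{3.1}$$
*Equality holds if $Y$ given $X$ has no atoms. Moreover $\operatorname{Tr}(HC_n)=U$.*

*(c) We have $U\le V[\kappa]\le R_{\rm G}$. Here $R_{\rm G}$ is the risk of the same method without resampling, when $X\sim\mathcal N(0,H)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent.*

Whenever $f(w_{s-1})=0$, we set $g_s=0$.

The two rules need different information. The first uses $H$ but no labels, so it applies to active learning. The second uses the current losses but neither $H$ nor the horizon. Under either rule, any upper bound on the risk for Gaussian data holds for every distribution with the same $H$, $\eta_0$ and $\sigma^2$. In (a), the bias-variance decomposition is exact even for misspecified models.

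### 3.2 Constant step-size

For averaged LMS, define
$$\rho=\frac{\gamma\operatorname{Tr}H}2,\qquad D=\sum_i\min(1,n\gamma\lambda_i)^2,\qquad\Delta=\frac{\eta_0^T(I-(I-\gamma H)^{2n})\eta_0}{2\gamma}.$$

**Corollary 1.** *If $\gamma\le1/L$ and $\rho<1$, both rules of Theorem 1 satisfy*
$$\mathbb E\|\eta_n\|_H^2\le\|P_n\eta_0\|_H^2+\frac{D}{(1-\rho)n}\Big(\sigma^2+\frac\Delta n\Big).$$

The first term is the error of averaged deterministic gradient descent. It is at most $\|\eta_0\|^2/(\gamma n)$ and at most $\eta_0^TH^{-1}\eta_0/(\gamma n)^2$. The corollary is a dimension-free bound of the type obtained by Zou et al. (2021), with no fourth-moment assumption.

For the asymptotic variance, a fixed density suffices. For any $\rho<1$, take
$$\nu=\frac{x^TAx}a,\qquad A=H^{-1}+\frac{\gamma(a-1)}2I,\qquad a=\frac{d-\rho}{1-\rho}=\operatorname{Tr}(AH).$$
Let $TB=HB+BH-\gamma\mathbb E_p[(X^TBX)XX^T/\nu]$ and $\Sigma_0=\mathbb E_p[\varepsilon^2XX^T/\nu]$. When $T\succ0$, Défossez and Bach (2014, Theorem 2) show that $n$ times the variance term tends to $\langle2I-\gamma H,T^{-1}\Sigma_0\rangle$.

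Here $TA=2I-\gamma H\succ0$. The self-adjoint map $I-\gamma T$ preserves positive semidefinite matrices and strictly decreases $A\succ0$, so $T\succ0$. The limit is therefore $\langle A,\Sigma_0\rangle=\sigma^2(d-\rho)/(1-\rho)$, for every distribution and every $\gamma<2/\operatorname{Tr}H$.

### 3.3 Higher-order moments

For $\ell\ge1$, write $R_\ell=(\mathbb E\|\eta_n\|_H^{2\ell})^{1/\ell}$. By Markov's inequality, $f(w_n)-f(w^*)\le eR_\ell$ with probability at least $1-e^{-\ell}$.

**Theorem 2 (All moments).** *Let $\ell\ge1$.*

*(a) For every distribution, every linear method and every $\alpha\in(0,1)$, some rule satisfies*
$$R_\ell\le V\Big[\frac\kappa\alpha+\frac{4\ell\,\kappa^{\rm op}}{1-\alpha}\Big].$$

*(b) Consider averaged LMS with $n\ge8\ell^2$ and $\gamma\le1/(2\operatorname{Tr}H+32\ell^2L)$. Put $\beta=2(D+16\ell)/n^2$ and $A=n^{-2}H^{-1}\min(I,n\gamma H)^2+\beta\gamma I$, the minimum being taken on eigenvalues. For every distribution, the rule*
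$$\nu_s=\frac12\,\frac{r^2}{f(w_{s-1})}+\frac12\,\frac{x^TAx}{\operatorname{Tr}(AH)}$$
*satisfies*
$$R_\ell\le\|P_n\eta_0\|_H^2+\frac{2(D+16\ell)}n\Big(2\sigma^2+\frac{\|\eta_0\|^2}{\gamma n}\Big).$$

With $\ell=\log(1/\delta)$, the variance term in (b) has the sub-Gaussian order $\sigma^2(D+\log(1/\delta))/n$, although $X$ and $Y$ may have no moment beyond the second. The rule in (a) uses $w^*$, as does the variance-optimal density of Défossez and Bach. The rule in (b) does not.

## 4 Optimal sampling

### 4.1 Limits on Gaussian data

**Theorem 3 (Lower bound for all rules).** *Let $X\sim\mathcal N(0,H)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent. With single draws, every rule has risk at least*
$$V\Big[\max\Big\{\frac4{\pi^2}(\kappa-\kappa^{\rm op}),\ \frac2\pi(\kappa-2\kappa^{\rm op})\Big\}\Big].$$

Thus, when no single direction dominates the propagators, the guarantee of Theorem 1 can be improved by at most a constant factor in the number of samples per step. This factor tends to $\pi/2$ as $\kappa^{\rm op}/\kappa\to0$.

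### 4.2 Gradient-norm sampling

The ratio $2/\pi$ is $(\mathbb E|r|)^2/\mathbb Er^2$ for a Gaussian residual. For general inputs the iterates are not Gaussian, and one might expect this ratio to approach 1. The dynamics prevent this.

Say that a random vector is of *positive type* if its characteristic function is real and nonnegative. Examples are the zero vector and centered Gaussian, Laplace and Student vectors.

**Assumption (P).** The vector $\eta_0$ is random, square integrable, of positive type and independent of $(X,\varepsilon)$. Given $X$, the noise $\varepsilon$ is of positive type.

This includes a Gaussian prior on $w^*$ centered at $w_0$, and places no restriction on the law of $X$.

**Lemma 2 (Invariance).** *Assume (P). Use Poisson batches with $\nu_s=c_s(x)|r|$, where each $c_s>0$ is deterministic and square integrable. Then $(\eta_0,g_1,\dots,g_n)$ is of positive type, and hence so is every $\eta_t$.*

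We combine this with an elementary inequality, for which we claim no novelty.

**Lemma 3.** *If $Z$ is real, square integrable and of positive type, then $(\mathbb E|Z|)^2\le\frac23\mathbb EZ^2$. Equality holds for the symmetric triangular law.*

**Theorem 4 (Two thirds of the samples suffice).** *Assume (P) and let $k=2\kappa/(3b)$. Use Poisson batches with $\nu_s=|r|\,\|x\|_{A_s[k]}/h_s$, where the constant $h_s$ makes $\mathbb E[\mathbb E_p\nu_s]=b$. For every law of $X$ and every linear method, the risk is at most $V[2\kappa/(3b)]$.*

The lemmas also apply to plain gradient-norm sampling, $\nu_s=|r|\,\|x\|/h_s$. For unaveraged LMS with $b=1$, the computation (A.1) in the Appendix gives
$$\mathbb E\|\eta_t\|^2\le\mathbb E\|\eta_{t-1}\|^2-\gamma\Big(2-\gamma L-\frac23\gamma\operatorname{Tr}H\Big)\mathbb E\|\eta_{t-1}\|_H^2+\frac23\gamma^2\sigma^2\operatorname{Tr}H.$$
This recursion contracts for $\gamma<3/(\operatorname{Tr}H+3L/2)$. When $\operatorname{Tr}H>3L$, that range extends beyond the limit $2/\operatorname{Tr}H$ for fixed densities.

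### 4.3 Minimax value

Fix the method, $H$, $\sigma>0$, $b>0$, and a matrix $E_0\succeq0$ commuting with $H$. For $m\ge1$, consider problems in dimension $md$ with

- input second moment $H\otimes I_m$;
- independent $\eta_0\sim\mathcal N(0,E_0\otimes I_m/m)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, both independent of $X$;
- Poisson batches of average size $mb$.

Both $\kappa$ and the batch size are multiplied by $m$, so the curves below do not depend on $m$. Let $R_{\rm blind}(m)$ be the supremum, over laws of $X$, of the infimum of the risk over blind rules. Define $R_{\rm all}(m)$ likewise with all rules.

**Theorem 5 (Value of adaptivity).** *For every $m$, $R_{\rm blind}(m)=V[\kappa/b]$. Moreover,*
$$V\Big[\frac2\pi\,\frac\kappa b\Big]\le\liminf_{m\to\infty}R_{\rm all}(m)\le\sup_mR_{\rm all}(m)\le V\Big[\frac23\,\frac\kappa b\Big].$$

In the high-dimensional worst case, adaptivity is therefore equivalent to multiplying the batch size by a factor between $3/2$ and $\pi/2$. These differ by less than five percent.

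## 5 Conclusion

Resampling makes every least-squares problem at least as easy for linear stochastic gradient methods as its Gaussian counterpart, with an exact formula at every horizon. It also gives sub-Gaussian deviations from second moments. In the worst case, adapting to residuals yields a further gain that is strictly positive but bounded.

Several questions remain. We have not determined the exact constant between $3/2$ and $\pi/2$. Theorem 4 needs a random target and controls batch sizes only on average. Evaluating a residual-dependent density may take a pass over the data, so guarantees for outdated residuals would be useful. Finally, the identity behind Theorem 1(b) also holds for nonlinear models with the square loss, with $H$ replaced by the Gauss-Newton matrix, and its consequences there remain to be studied.

## Appendix

When analyzing step $s$, we abbreviate $\eta=\eta_{s-1}$ and $f=f(w_{s-1})=\mathbb E_pr^2$.

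### Proof of Lemma 1

Given the past, the mean of $\|g_s\|$ is at most $\mathbb E_p[|r|\,\|X\|]\le\sqrt{\operatorname{Tr}H}\,(\sigma+\|\eta\|_H)$. By induction, the $\xi_s$ are integrable martingale differences.

If $\eta_n$ is square integrable, so are the increments $-G_{n,s}\xi_s$ of its martingale of conditional expectations. Since $G_{n,s}$ is invertible, so is $\xi_s$. The identity follows from (2.2) and the orthogonality of martingale differences. ∎

### Proof of Theorem 1

For $A\succeq0$ we have $H^{1/2}AH^{1/2}\preceq\operatorname{Tr}(AH)I$. Hence the linear map $A\mapsto\operatorname{Tr}(AH)H-HAH$ preserves the semidefinite order. In particular, $B_t\succeq0$ and $A_s\succeq HG_{n,s}^2\succ0$.

(a) We have $\mathbb E_p[r^2X^TA_sX/\nu_s]=a_sf$. By (2.1), the conditional mean of $\|\xi_s\|_{A_s}^2$ is
$$a_sf-\eta^THA_sH\eta=a_s\sigma^2+\|\eta_{s-1}\|_{B_{s-1}}^2.$$
All second moments are thus finite, by induction. In Lemma 1, the terms $\mathbb E\|\eta_t\|_{B_t}^2$ with $t<n$ cancel, leaving $\mathbb E\|\eta_n\|_H^2=U$.

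(b) Here
$$\mathbb E_p[r^2XX^T/\nu_s]=f\,\mathbb E_p[XX^T1_{r\ne0}]\preceq fH,$$
with equality if $Y$ given $X$ has no atoms. By (2.1) and (2.2), the matrices $\mathbb E[\eta_t\eta_t^T]$ satisfy (3.1) with $\preceq$ in place of equality, and with equality in the atomless case. The right side of (3.1) is monotone in each $C_{s-1}$, so induction gives the comparison.

Taking the inner product of (3.1) with $B_t$ and summing over $t$ gives $\operatorname{Tr}(HC_n)=U$, by the same cancellation as in (a).

(c) Dropping $-HC_{s-1}H$ in (3.1) gives $\operatorname{Tr}(HC_t)\le V_t$ for the kernel $\kappa$, by induction. For Gaussian data and $\nu_s=1$, Isserlis' formula shows that (2.1) equals $fH+H\eta\eta^TH\succeq fH$. The reverse induction gives $R_{\rm G}\ge V[\kappa]$. ∎

### Proof of Corollary 1

Let $\tilde C_t$ solve (3.1) for unaveraged LMS, so that $\tilde C_t=C_t$ for $t<n$. With $F_t=\sigma^2+\operatorname{Tr}(H\tilde C_t)$,
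$$\tilde C_t=\tilde C_{t-1}-\gamma(H\tilde C_{t-1}+\tilde C_{t-1}H)+\gamma^2F_{t-1}H.$$
Hence $\operatorname{Tr}\tilde C_t-\operatorname{Tr}\tilde C_{t-1}=2\gamma(\sigma^2-(1-\rho)F_{t-1})$. Since $\operatorname{Tr}\tilde C_n\ge\|(I-\gamma H)^n\eta_0\|^2$, summation gives
$$(1-\rho)\sum_{t<n}F_t\le n\sigma^2+\Delta.$$
Finally, $U\le\|P_n\eta_0\|_H^2+\sum_s\kappa_{n,s}F_{s-1}$ and $\kappa_{n,s}\le D/n^2$. ∎

### Proof of Theorem 2

#### A one-step inequality

**Lemma 4.** *Let $v$ be a fixed vector and $Z$ a random vector with $\|Z\|\le N$. Write $v+\mathbb EZ=Rz$ with $R\ge0$ and $\|z\|=1$, and let $u=\langle z,Z\rangle$. For $K>0$, we have $\mathbb E\|v-Z+\mathbb EZ\|^{2\ell}\le K^\ell$ in each of the following cases:*

*(i) $|u|\le c$ and $K\ge\|v\|^2+N^2+4\ell c^2$;*

*(ii) $\mathbb Eu^2\le c^2$, $K\ge\|v\|^2+N^2+8\ell c^2$ and $K\ge8\ell^2N^2$.*

*Proof.* Since $R^2-2R\,\mathbb Eu=\|v\|^2-\|\mathbb EZ\|^2$,
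$$W:=\|Rz-Z\|^2\le\|v\|^2+N^2-2R(u-\mathbb Eu).$$
Let $\theta=2\ell R/K$. As $R^2\le2(\|v\|^2+N^2)\le2K$, we have $\theta^2\le8\ell^2/K$. The inequality $x\le e^{x-1}$ gives
$$\mathbb E(W/K)^\ell\le e^{\ell(\|v\|^2+N^2-K)/K}\,\mathbb Ee^{-\theta(u-\mathbb Eu)}.$$
In case (i), Hoeffding's lemma bounds the last factor by $e^{\theta^2c^2/2}\le e^{4\ell^2c^2/K}$. In case (ii), $\theta|u|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$ bounds it by $e^{\theta^2c^2}\le e^{8\ell^2c^2/K}$. In both cases the product is at most 1. ∎

For each part we construct $\Phi_s\ge0$ such that $\Phi_0$ is the claimed bound, $\Phi_n\ge\|\eta_n\|_H^2$, and $\Phi_s^\ell$ is a supermartingale. Steps with $f=0$ have $\xi_s=0$ and do not increase $\Phi$, so assume $f>0$.

#### Part (a)

Let $\beta_t$ be the dual weights of the stated kernel. Put $\eta_{t|s}=P_t\eta_0-\sum_{j\le s}G_{t,j}\xi_j$ and
$$\Phi_s=\sum_{t=s}^n\beta_t\|\eta_{t|s}\|_H^2+\sigma^2\sum_{t=s}^{n-1}\beta_t.$$
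By (2.4), $\Phi_0$ is the claimed bound, and $\Phi_n=\|\eta_n\|_H^2$.

Write $\Phi_s=\|v-M\xi_s\|^2$, where $M$ stacks the blocks $\sqrt{\beta_t}H^{1/2}G_{t,s}$ for $t\ge s$, with a zero row for the constant term. The vector $v$ is determined by the past, and $\|v\|^2=\Phi_{s-1}-\beta_{s-1}f$. Moreover,
$$\tau:=\operatorname{Tr}(MHM^T)=\sum_{t\ge s}\beta_t\kappa_{t,s},\qquad\mu:=\|MHM^T\|_{\rm op}\le\sum_{t\ge s}\beta_t\kappa^{\rm op}_{t,s}.$$
Let $z$ be the unit direction of $v+MH\eta$, arbitrary if this vector vanishes, and choose
$$\nu_s\propto|r|\Big(\frac{\alpha\|Mx\|^2}\tau+\frac{(1-\alpha)\langle z,Mx\rangle^2}\mu\Big)^{1/2}.$$
By Cauchy-Schwarz, the normalizing constant is at most $\sqrt f$. Thus $Z=Mg_s$ satisfies $\|Z\|^2\le f\tau/\alpha$ and $\langle z,Z\rangle^2\le f\mu/(1-\alpha)$. Since $\tau/\alpha+4\ell\mu/(1-\alpha)\le\beta_{s-1}$, Lemma 4(i) applies with $K=\Phi_{s-1}$.

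#### Part (b)

Let $\zeta_0=\eta_0$ and $\zeta_s=(I-\gamma H)\zeta_{s-1}-\gamma\xi_s$, so that $\zeta_s=\eta_s$ for $s<n$. Set
$$\Phi_s=\|\eta_{n|s}\|_H^2+\beta\Big(\frac{\|\zeta_s\|^2}\gamma+(2n-s)\sigma^2\Big).$$
Again $\Phi_s=\|v-M\xi_s\|^2$, now with $M^TM=HG_{n,s}^2+\beta\gamma I\preceq A$. Since $\|(I-\gamma H)\eta\|^2\le\|\eta\|^2-\gamma\|\eta\|_H^2$, we have $\|v\|^2\le\Phi_{s-1}-\beta f$.

Put $\tau=\operatorname{Tr}(AH)=D/n^2+\beta\gamma\operatorname{Tr}H$ and $\mu=\|AH\|_{\rm op}\le1/n^2+\beta\gamma L$. The step-size condition gives $\tau+16\ell\mu\le\beta$.

The arithmetic-geometric mean inequality gives $\nu_s^2\ge r^2x^TAx/(f\tau)$, so $\|Mg_s\|^2\le f\tau$. Since $\nu_s\ge r^2/(2f)$, the conditional second moment of $\langle z,Mg_s\rangle$ is at most $2f\mu$ for every unit vector $z$. Finally,
$$\Phi_{s-1}\ge\beta f\min\{1/(\gamma L),n\}\ge8\ell^2f\tau.$$
Lemma 4(ii) therefore applies with $K=\Phi_{s-1}$. ∎

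### Proof of Theorem 3

We may assume that the risk is finite. Fix $t\ge s$, condition on the past of step $s$, and let $M=H^{1/2}G_{t,s}$. Let $\Pi$ project onto the orthogonal complement of $MH\eta$.

The vector $Z=\Pi MX$ is jointly Gaussian with $r$, and $\mathbb E_p[rZ]=\Pi MH\eta=0$, so they are independent. By Cauchy-Schwarz and $\mathbb E_p\nu_s=1$,
$$\mathbb E\|M\xi_s\|^2\ge\mathbb E\|\Pi Mg_s\|^2=\mathbb E_p\frac{r^2\|Z\|^2}{\nu_s}\ge(\mathbb E_p[|r|\,\|Z\|])^2=\frac2\pi f\,(\mathbb E\|Z\|)^2.$$
The covariance of $Z$ has trace at least $\kappa_{t,s}-\kappa^{\rm op}_{t,s}$ and norm at most $\kappa^{\rm op}_{t,s}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|\le\kappa^{\rm op}_{t,s}$, and so $(\mathbb E\|Z\|)^2\ge\kappa_{t,s}-2\kappa^{\rm op}_{t,s}$.

Jensen's inequality also gives $(\mathbb E\|Z\|)^2\ge\sum_i(\mathbb E|Z_i|)^2=\frac2\pi\mathbb E\|Z\|^2$. Insert the larger of the two bounds in
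$$\mathbb E\|\eta_t\|_H^2=\|P_t\eta_0\|_H^2+\sum_{s\le t}\mathbb E\|H^{1/2}G_{t,s}\xi_s\|^2$$
and use induction on $t$. ∎

### Proof of Lemma 2

Suppose that $(\eta_0,g_1,\dots,g_{s-1})$ is of positive type. Each point of batch $s$ contributes $\operatorname{sign}(r)\,x/c_s(x)$ to $g_s$. Fix $u\in\mathbb R^d$ and put $\theta(x)=u^Tx/c_s(x)$. By the exponential formula for Poisson processes, the conditional mean of $e^{iu^Tg_s}$ is
$$\Psi(\eta)=\exp\Big(-\mathbb E_p[c_s(1-\cos\theta)\,|X^T\eta+\varepsilon|]+i\,\mathbb E_p[c_s\sin\theta\,(X^T\eta+\varepsilon)]\Big).$$
We claim that $\Psi$ is a positive definite function of $\eta$.

Given $X$, the noise is symmetric. The imaginary part of the exponent is therefore linear in $\eta$, and its exponential is a character.

For the real part, let $\varphi_X\ge0$ be the conditional characteristic function of $\varepsilon$. From $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$, we obtain
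$$\mathbb E_p[c_s(1-\cos\theta)|X^T\eta+\varepsilon|]=\frac2\pi\,\mathbb E_p\Big[c_s(1-\cos\theta)\int_0^\infty\frac{1-\varphi_X(\omega)\cos(\omega X^T\eta)}{\omega^2}\,d\omega\Big].$$
Restrict the integral to $\omega\ge\delta>0$ and call the result $\psi_\delta(\eta)$. It is a finite constant minus a nonnegative mixture of cosines. Sums and products of positive definite functions are positive definite, so expanding the exponential shows that $e^{-\psi_\delta}$ is positive definite. This property passes to the pointwise limit $\delta\to0$, which proves the claim.

The function $\Psi$ is continuous and $\Psi(0)>0$. By Bochner's theorem, $\Psi(\eta)=\int e^{iv^T\eta}\,Q(dv)$ for a finite nonnegative measure $Q$. For any linear form $\Lambda$ in $(\eta_0,g_1,\dots,g_{s-1})$,
$$\mathbb Ee^{i\Lambda+iu^Tg_s}=\int\mathbb Ee^{i\Lambda+iv^T\eta_{s-1}}\,Q(dv)\ge0,$$
because $\eta_{s-1}$ is a linear function of the same variables. This completes the induction. ∎

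### Proof of Lemma 3

For $h>0$, let $\psi$ be the $h$-periodic function equal to $y(h-y)$ on $[0,h]$. It is even and nonnegative, so $h|y|-y^2\le\psi(y)$ on $\mathbb R$. Its Fourier series is
$$\psi(y)=\frac{h^2}6-\frac{h^2}{\pi^2}\sum_{j\ge1}\frac{\cos(2\pi jy/h)}{j^2}.$$
Since $Z$ is of positive type, $h\,\mathbb E|Z|-\mathbb EZ^2\le h^2/6$. If $Z$ is not almost surely zero, take $h=3\mathbb E|Z|$.

The density $(1-|y|)_+$ is that of a difference of two independent uniform variables on $[0,1]$, so it is of positive type. It has $\mathbb E|Z|=1/3$ and $\mathbb EZ^2=1/6$. ∎

### Proof of Theorem 4

Consider $\nu_s=|r|\,\|x\|_A/h_s$ for any deterministic $A\succ0$. Let $(X,\varepsilon)$ be a fresh example from the original law, and let expectations include the past. Then $h_s=\mathbb E[|r|\,\|X\|_A]/b$. If $h_s=0$, the residual vanishes almost surely and we take $g_s=0$.

By Lemma 2, given $X$, the residual $r=X^T\eta_{s-1}+\varepsilon$ is a sum of independent variables of positive type, so it is of positive type. Lemma 3 and Cauchy-Schwarz give
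$$\mathbb E\|\xi_s\|_A^2=\frac{(\mathbb E[|r|\,\|X\|_A])^2}b\le\frac2{3b}\Big(\mathbb E\big[\|X\|_A\sqrt{\mathbb E[r^2\mid X]}\big]\Big)^2\le\frac2{3b}\operatorname{Tr}(AH)\,\mathbb Ef(w_{s-1}).\tag{A.1}$$
All second moments are finite by induction. For $A=A_s[k]$ with $k=2\kappa/(3b)$, the right side equals $\beta_{s-1}\mathbb Ef(w_{s-1})$. The result follows from (2.5). ∎

### Proof of Theorem 5

#### Blind rules

It suffices to treat $m=1$, since the other cases are instances of it. Take $k=\kappa/b$ and $\nu_s=x^TA_s[k]x/\beta_{s-1}$. Then $\mathbb E_p\nu_s=b$ and $\mathbb E\|\xi_s\|_{A_s[k]}^2=\beta_{s-1}\mathbb Ef(w_{s-1})$. By (2.5), the risk is $V[\kappa/b]$ for every law of $X$.

For the converse, work in a common eigenbasis of $H$ and $E_0$. Let $X$ have independent, symmetric coordinates $\pm\sqrt{\lambda_i}$. Under a blind rule, $\phi_t(x)=\mathbb E(x^T\eta_t)^2$ satisfies
$$\phi_t(x)=x^TP_tE_0P_tx+\sum_{s\le t}\mathbb E_X\Big[(x^TG_{t,s}X)^2\,\frac{\sigma^2+\phi_{s-1}(X)}{\nu_s(X)}\Big].$$
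The risk $\mathbb E\phi_n(X)$ is thus a polynomial with nonnegative coefficients in the numbers $1/\nu_s(x)$. Each monomial is log-convex in $\nu$, so the risk is convex and nonincreasing in $\nu$.

The risk is also invariant under coordinate sign changes, applied to all steps at once. Averaging the rule over these changes cannot increase the risk, and makes each $\nu_s$ a constant at most $b$. Hence $\nu_s\equiv b$ is optimal. On this design it coincides with the rule above, so its risk is $V[\kappa/b]$.

#### All rules

The upper bound is Theorem 4. For the lower bound, take $X\sim\mathcal N(0,H_m)$ with $H_m=H\otimes I_m$. It suffices to consider a sequence of rules with bounded risks, along a subsequence $m\to\infty$. Constants $C$ below depend neither on $m$ nor on $\delta$.

By Lemma 1 and the invertibility of $G_{n,s}$, both $\mathbb E\|\xi_s\|^2$ and $\mathbb E\|\eta_t\|^2$ are bounded. Put $N_s=\mathbb E_p\nu_s/m$, so that $\mathbb EN_s\le b$. Fix $\delta_0>0$ and $t\ge s$, and let $M=(H^{1/2}G_{t,s})\otimes I_m$. We prove two claims.

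1. If $z$ is determined by the past and $\|z\|=O_P(1)$, then $\langle z,\xi_s\rangle=o_P(1)$.
2. We have $\|M\xi_s\|^2\ge\dfrac2\pi\,\dfrac{\kappa_{t,s}f}{N_s+\delta_0}-o_P(1)$.

*Splitting the batch.* Fix $\delta\in(0,1)$ and let $S=\{\nu_s<\delta m\}$. Write $\xi_s=\xi'+\xi''$, where $\xi'$ and $\xi''$ are the centered sums over $S^c$ and $S$. Given the past, they are independent.

Let $\chi=\mathbb E_p[r^21_S]$. The variable $\|X\|^2/m$ has mean $\operatorname{Tr}H$ and variance $O(1/m)$, and $\mathbb E_pr^4=3f^2$. Therefore
$$\chi\operatorname{Tr}H\le\delta\,\mathbb E_p\frac{r^2\|X\|^2}{\nu_s}+\frac{Cf}{\sqrt m},\qquad\text{so that}\qquad\mathbb E\chi\le C(\delta+m^{-1/2}).\tag{A.2}$$
The conditional covariance of $\xi'$ satisfies
$$\Sigma'=\mathbb E_p[r^2XX^T1_{S^c}/\nu_s]\preceq\frac{3f}{\delta m}H_m.\tag{A.3}$$

*Claim 1.* By (A.3), $\langle z,\xi'\rangle=o_P(1)$. The conditional mean of $|\langle z,\xi''\rangle|$ is at most $2\mathbb E_p[|r|\,|z^TX|1_S]\le2\sqrt\chi\,\|z\|_{H_m}$. Use (A.2), letting $m\to\infty$ and then $\delta\to0$.

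*Claim 2.* Conditional independence, (A.3) and $\|\xi''\|=O_P(1)$ give $\langle M\xi',M\xi''\rangle=o_P(1)$. Thus $\|M\xi_s\|^2\ge\|M\xi'\|^2-o_P(1)$.

By the cumulant formula for Poisson sums, the conditional variance of $\|M\xi'\|^2$ is
$$2\|M\Sigma'M\|_F^2+\mathbb E_p[r^4\|MX\|^41_{S^c}/\nu_s^3]\le\frac{Cf^2}{\delta^3m}=o_P(1).$$
By Cauchy-Schwarz, its conditional mean is at least
$$\frac{(\mathbb E_p[|r|\,\|MX\|1_{S^c}])^2}{m(N_s+\delta_0)}.$$
The $L^2$ distance from $\|MX\|/\sqrt m$ to $\sqrt{\kappa_{t,s}}$ is $O(m^{-1/2})$, so
$$\frac{\mathbb E_p[|r|\,\|MX\|1_{S^c}]}{\sqrt m}\ge\sqrt{\frac{2\kappa_{t,s}f}\pi}-\sqrt{\kappa_{t,s}\chi}-C\sqrt{\frac fm}.$$
Letting $m\to\infty$ and then $\delta\to0$ proves the claim, by (A.2).

*Conclusion.* Expand $\|\eta_t\|_{H_m}^2$ using (2.2). The cross terms are $o_P(1)$ by Claim 1. The term involving only $\eta_0$ converges to its mean by the law of large numbers. Claim 2 and induction on $t$ give
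$$\|\eta_n\|_{H_m}^2\ge W(N_1,\dots,N_n)-o_P(1),\qquad W(N)=V\Big[\frac2\pi\,\frac{\kappa_{t,s}}{N_s+\delta_0}\Big].$$
As in the blind case, $W$ is convex and nonincreasing, and it is bounded on $[0,\infty)^n$. The positive part of $W(N)-\|\eta_n\|_{H_m}^2$ is therefore bounded and tends to zero in probability, so its mean tends to zero. Jensen's inequality gives
$$\liminf_m\mathbb E\|\eta_n\|_{H_m}^2\ge W(b,\dots,b).$$
Letting $\delta_0\to0$ completes the proof. ∎
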